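# Polynomial-time reduction of Gaussian multiple-index Markov chains with memory from $O(d)$ observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Regenerative methods reach high-dimensional Markov chains through a low-dimensional reduction, which must be found from the data. We study the cost of this step for the chain $X_t=\rho X_{t-1}+g(\beta^\top X_{t-1})+\epsilon_t$ in $\mathbb R^d$. The $d\times k$ matrix $\beta$ and the bounded Lipschitz link $g$ are unknown, the scalar $\rho\in(-1,1)$ is known, and the noise is Gaussian with known covariance. For the corresponding regression with independent data, low-degree lower bounds indicate that efficient algorithms can need $d^{k/2}$ observations. We prove that this obstacle disappears when no direction of the index $\beta^\top X_t$ is independent of the past, which is automatic if $\rho\neq0$. Under a quantitative form of this condition, a spectral algorithm learns the drift to any fixed accuracy from $O(d)$ consecutive observations, uniformly over the links. The constant is not explicit. For a fixed link of known low rank, the algorithm recovers the reduction at the minimax rate $\sqrt{d/n}$ and, if $\rho=0$, locates regeneration times of the whole chain. Two low-degree lower bounds indicate that neither the memory condition nor the knowledge of the covariance can be dropped.

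**Keywords:** High-dimensional Markov chains, Multiple-index model, Dimension reduction, Generative exponent, Nummelin splitting, Low-degree polynomials

## 1. Introduction and motivations

A Markov chain that regenerates can be cut into i.i.d. blocks, and much of the statistics of independent data then applies to it. The cuts come from Nummelin's splitting technique [15], which the regenerative block bootstrap of [2] implements with an estimated transition density. In high dimension this density cannot be estimated without some structure. Bertail, Dudek and Łukasiewicz [3] therefore propose to split a low-dimensional projection of the chain. They treat the low-rank VAR(1) process, with the dimension fixed in the asymptotics. As the next objective they name the multiple-index model $X_t=g(\beta^\top X_{t-1})+\epsilon_t$, with Gaussian noise and an unknown nonlinear link.

This programme depends on a question that fixed-dimensional asymptotics do not address: can the projection be computed when the dimension $d$ is comparable to the sample size $n$? For a linear link, a singular value decomposition suffices. For a nonlinear link, kernel methods such as [16] apply to time series, but they begin by smoothing in $\mathbb R^d$.

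The theory for independent data suggests a negative answer. In Gaussian multiple-index regression, each link has a *generative exponent* $k^\star$. About $d^{\max(1,k^\star/2)}$ observations suffice for efficient estimation, and low-degree lower bounds match this order [6, 7]; see [13] for spherically symmetric designs. The exponent can be arbitrarily large for smooth links.

Several changes in the sampling scheme are known to help. They include query access to the link [8], a covariance spike aligned with the index [1], and a random shift of the design [5]. On the Boolean cube, it helps to observe a random walk [4] or Glauber dynamics [10]. These results do not cover a chain in $\mathbb R^d$ whose response is its own next state and whose stationary law is unknown and non-Gaussian.

We show that for such chains the generative exponent plays no role, provided the index has memory. We study the model of [3] with an additional term $\rho X_{t-1}$, so that $\rho=0$ is their case. We assume that $\rho$ and the noise covariance are known and that the link is bounded and Lipschitz. The paper makes three contributions.

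First, we prove that $O(d)$ observations and polynomial time suffice to learn the drift to any fixed accuracy (Theorem 3.3). For $\rho\ne0$ there is no further condition on the link. For $\rho=0$ we require that every direction of the index be predictable from the past. The constant comes from a compactness argument and is not explicit.

Second, for each such link of fixed and known rank, we estimate the reduction at the rate $\sqrt{d/n}$, which no estimator can improve (Theorem 3.4). For $\rho=0$ this yields approximate regeneration times of the original chain (Corollary 3.5).

Third, we prove low-degree lower bounds of order $d^{k/2}$ when the memory condition fails, and of order $d^2$ when the covariance is unknown (Theorem 4.1).

The main step is an identification result, Lemma 3.1. If a function could be evaluated twice at the same hidden point, a second moment would give the square of its gradient, and no cancellation could hide a direction. Correlated inputs can replace such repeated evaluations; this idea goes back to [4]. In a chain, however, each response changes the state, so consecutive steps evaluate different functions. We overcome this by conditioning on paths that make the same transition twice, with pauses in between. A signed combination over the lengths of the pauses cancels the motion of the hidden point.

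Section 2 presents the model. Section 3 contains the algorithm and the main results, Section 4 the lower bounds, and Section 5 some open questions. The proofs are in the Appendix.

## 2. Multiple-index Markov chains

### 2.1. Model and assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\varphi$ for the standard Gaussian density in any dimension. We observe $X_0,\dots,X_n$ from the chain
$$X_t=\rho X_{t-1}+f(X_{t-1})+\epsilon_t,\qquad f(x)=g(\beta^\top x),\tag{1}$$
where $\beta$ is a $d\times k$ matrix and $g:\mathbb R^k\to\mathbb R^d$. We call $f$ the drift.

**Assumption 1.** *The $\epsilon_t$ are i.i.d. $N(0,I_d)$, the number $\rho\in(-1,1)$ is known, and $\beta^\top\beta=I_k$. The link $g$ is $L$-Lipschitz and $|g|\le L$. The chain is stationary.*

A known invertible covariance $\Omega$ is handled by applying the assumptions to $\Omega^{-1/2}X_t$. The values of $g$ may span all of $\mathbb R^d$. The stationary law $\mu$ exists and is unique (Lemma A.1), and $\|\cdot\|_\mu$ denotes the $L^2(\mu)$ norm. We put
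$$Y_t=\beta^\top X_t,\qquad R_t=X_t-\rho X_{t-1}=g(Y_{t-1})+\epsilon_t,\qquad \Gamma=\mathbf E\,g(Y_0)g(Y_0)^\top .$$
The index $Y_t$ is a $k$-dimensional Markov chain. Moreover $\mathbf ER_tR_t^\top=I_d+\Gamma$ and $\operatorname{tr}\Gamma\le L^2$.

**Assumption 2.** *Either $\rho\neq0$, or $\operatorname{Cov}(\beta^\top g(Y_0))\succeq\lambda I_k$ with $\lambda>0$.*

**Remark 2.1.** The variable $w^\top Y_t$ is independent of $(X_s)_{s<t}$ exactly when $y\mapsto w^\top(\rho y+\beta^\top g(y))$ is constant. So Assumption 2 holds for some $\lambda$ if and only if there is no such $w\ne0$. For a single index it excludes only the case where $(Y_t)$ is i.i.d.

### 2.2. Splitting technique for low-rank links

Some of our results use a nonlinear version of the low-rank assumption of [3].

**Assumption 3.** *We have $f(x)=Wh(W^\top x)$, where $W^\top W=I_r$ and $h:\mathbb R^r\to\mathbb R^r$ is the drift of an $r$-dimensional chain satisfying Assumptions 1 and 2. There is no unit vector $v$ such that $v^\top h\equiv0$ and $h$ is constant along $v$.*

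The second sentence says that $r$ is minimal. If the values of $g$ span a space of dimension $p\geq1$, the drift has this form with $r\le p+k$. The process $W^\top X_t$ is Markov, and the orthogonal part of $X_t$ is an independent Gaussian autoregression.

Let $\rho=0$ and $P=WW^\top$. The transition density satisfies the minorization
$$\varphi(x'-f(x))\ge\varphi(x')\exp(-L|Px'|-L^2/2).$$
The splitting technique [2, 15] cuts the trajectory between $t$ and $t+1$ with probability $\kappa_{P,f}(X_t,X_{t+1})$, where
$$\kappa_{P,f}(x,x')=1\wedge\exp\left(-L|Px'|-\tfrac12L^2-x'^\top f(x)+\tfrac12|f(x)|^2\right).\tag{2}$$
The blocks of $X$ between consecutive cuts are i.i.d. By Jensen's inequality their mean length is at most $\exp(L\sqrt r+L^2/2)$, whatever $d$ is.

We split along $W$ because a regeneration of the index alone need not be one of $X$. In Theorem 4.1(a), for example, $Y$ is i.i.d. and $X$ is not.

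### 2.3. Computational curse of dimensionality

Principal components of the $R_t$ reveal the directions in which $f$ takes its values. The difficulty is to find the other directions on which $f$ depends, which we call hidden. The marginal law of the process along a hidden direction is the same as along an irrelevant one. With independent data, all moments up to a high order can agree as well, even conditionally on the response. An exhaustive search over directions takes time exponential in $d$.

## 3. Main results and algorithms

### 3.1. Identification of the hidden directions

In the next lemma, $a_t$ represents the leading principal components and $z_t$ the hidden coordinates.

**Lemma 3.1.** *Let $(a_t,z_t)_{t\in\mathbb Z}$ be a stationary finite-dimensional chain with*
$$a_t=\rho a_{t-1}+H(a_{t-1},z_{t-1})+\eta_t,\qquad z_t=\rho z_{t-1}+\zeta_t,$$
*where $|\rho|<1$, $H$ is bounded and Lipschitz, and $(\eta_t,\zeta_t)$ is standard Gaussian and independent of the past. Let $\nu$ be a unit vector, $\xi_t=\nu^\top\zeta_t$ and $\mathcal A=\sigma(a_t,\,t\in\mathbb Z)$. Suppose that one of the following holds:*

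1. *$\rho\ne0$, and $\mathbf E(\xi_s\xi_t\mid\mathcal A)=0$ for all $s\ne t$;*
2. *$\rho=0$, $H(a,z)=g_0(Aa+Bz)$ with $g_0$ bounded and Lipschitz on $\mathbb R^k$ and $A$ onto $\mathbb R^k$, and $\mathbf E(\xi_0\mid\mathcal A)=0$.*

*Then $H(a,\cdot)$ is constant along $\nu$ for every $a$.*

Thus every relevant hidden direction appears in a conditional moment of order one or two. Case 2 is close to the random-shift mechanism of [5], with the shift supplied by the chain itself. Case 1 uses the path argument described in the Introduction.

### 3.2. The algorithm

We estimate the conditional moments by weighting. Weighted second moments are classical in regression [14], and lagged covariances in factor analysis [12].

Let $m=\lfloor n/6\rfloor$ and $I_i=\{2(i-1)m,\dots,(2i-1)m-1\}$ for $i=1,2,3$. The parameters are integers $p\le q$, $N$ and $J$. Let $\Psi_N$ be the family of functions $\cos\langle\omega,\cdot\rangle$ and $\sin\langle\omega,\cdot\rangle$ on $\mathbb R^{p\times N}$, where $\omega$ has entries in $2^{-N}\mathbb Z\cap[-N,N]$.

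**Algorithm 3.1.** If $d\le q$, put $\hat V=\hat P=I_d$, replace $q$ by $d$, and go to step 4.

1. Let $\hat U$ contain the $p$ leading eigenvectors, in decreasing order of eigenvalue, of $\hat S=m^{-1}\sum_{t\in I_1}R_{t+1}R_{t+1}^\top$.

2. For $\psi\in\Psi_N$ put $\psi_t=\psi(\hat U^\top R_{t+1},\dots,\hat U^\top R_{t+N})$. For $1\le s,s'\le N$ with $s\neq s'$, compute
$$\hat M_{\psi,s}=\frac1m\sum_{t\in I_2}\psi_tR_{t+s},\qquad \hat M_{\psi,s,s'}=\frac1m\sum_{t\in I_2}\psi_tR_{t+s}R_{t+s'}^\top .$$

3. Form $\hat\Lambda=\sum\hat M\hat M^\top$, summing over all these vectors and matrices. Let $\hat V$ contain its $q$ leading eigenvectors, and put $\hat P=\hat V\hat V^\top$.

4. Divide $[-J,J)^q$ into cubes of side $1/J$. If $\hat V^\top x$ lies in the cube $K$, average $\hat PR_{t+1}$ over the $t\in I_3$ with $\hat V^\top X_t\in K$. Let $\hat f(x)$ be the projection of this average on the ball of radius $L$. Put $\hat f=0$ on empty cubes and outside the cubes.

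For fixed parameters, the cost is $O(nd^2)$ operations and two symmetric $d\times d$ eigendecompositions.

### 3.3. Learning the chain from $O(d)$ observations

For a deterministic $U$ with orthonormal columns $u_1,\dots,u_p$, let $M(U)$ denote the expectation of $\hat M$ computed with $U$ in place of $\hat U$. Put $\Lambda_N(U)=\sum M(U)M(U)^\top$. When $p=N$, call $U$ *admissible* if
$$v^\top\Gamma v\le(L^2+1)/j\quad\text{for all } 1\le j\le N\text{ and all unit } v\perp u_1,\dots,u_j.\tag{3}$$
The next result makes Lemma 3.1 uniform in the link and in the dimension.

**Proposition 3.2.** *Fix $k,L,\rho,\lambda$ and $\delta>0$. For all sufficiently large $N$, the following holds for every $d\ge N$ and every chain satisfying Assumptions 1 and 2. If $U$ is admissible and $Q=I_d-P$ is an orthogonal projector with $\|Q\Lambda_N(U)Q\|\le1/N$, then*
$$\|f-Pf(P\,\cdot)\|_\mu^2\le\delta .$$

This leads to the main theorem.

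**Theorem 3.3.** *Fix $k,L,\rho,\lambda$ and $\delta>0$. There are parameters $p,q,N,J$ and a constant $C$, depending only on these five numbers, with the following property. For every $d$, every chain satisfying Assumptions 1 and 2, and every $n\ge Cd$, Algorithm 3.1 satisfies*
$$\mathbf E\|f-\hat Pf(\hat P\,\cdot)\|_\mu^2\le\delta\qquad\text{and}\qquad\mathbf E\|\hat f-f\|_\mu^2\le\delta .$$

For the drift $\hat Pf(\hat P\,\cdot)$, the projection $\hat V^\top X_t$ is exactly Markov, and its dimension is bounded independently of $d$. The second inequality says that the estimated transition kernel has average Kullback–Leibler error at most $\delta/2$.

### 3.4. Estimating the reduction at the optimal rate

As in [3], the ranks are now taken to be known.

**Theorem 3.4.** *Fix $\rho$ and $h$ as in Assumption 3, and let the chain (1) satisfy Assumption 1. Let $p$ be the dimension of the span of the values of $h$, and let $q=r$.*

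*(a) There is $N_0$ such that, for each $N\ge N_0$, some constant $C=C(h,\rho,N)$ satisfies*
$$\sup_W\mathbf E\|\hat P-WW^\top\|\le C\sqrt{d/n}\qquad\text{for all } d\ge r \text{ and } n\ge Cd .$$

*(b) There are $c>0$ and $d_0$, depending only on $h$ and $\rho$, such that every estimator $\tilde P$ satisfies*
$$\sup_W\mathbf E\|\tilde P-WW^\top\|\ge c\min\left(1,\sqrt{d/n}\right)\qquad\text{for all } d\ge d_0 \text{ and } n\ge1 .$$

For these links, unlimited computing power therefore improves the error by at most a constant factor.

### 3.5. Coupling of the estimated and true regeneration times

Let $\Delta_t$ be the indicator of a cut made with (2). Let $\hat\Delta_t$ be the indicator obtained from $\kappa_{\hat P,\hat f}$ and the same uniform random variable, with $\hat P$ from Theorem 3.4 and $\hat f$ from Theorem 3.3.

**Corollary 3.5.** *In the setting of Theorem 3.4, let $\rho=0$ and $\delta>0$. The parameters and a constant $C$ can be chosen independently of $d$ and $W$ so that*
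$$\mathbb P(\hat\Delta_t\neq\Delta_t)\le\delta\qquad\text{for all } t\ge n\ge Cd .$$

After a training period of length $O(d)$, the expected fraction of wrong splitting decisions is thus arbitrarily small, while the true cuts have a frequency bounded away from zero.

## 4. Role of the assumptions

For two laws $\mathbb P$ and $\mathbb Q$ of $(X_0,\dots,X_n)$, let $\mathrm{Adv}_D$ be the supremum of $|\mathbf E_{\mathbb P}F-\mathbf E_{\mathbb Q}F|$ over polynomials $F$ of degree at most $D$ with $\operatorname{Var}_{\mathbb Q}F\le1$. The convergence $\mathrm{Adv}_D\to0$ is customary evidence of computational hardness [11]. It is not a lower bound against all efficient algorithms. The hidden-subspace constructions below follow the pattern of [6, 9]. We write $\Phi$ for the standard normal distribution function.

**Theorem 4.1.** *Let $\rho=0$ and $d\to\infty$.*

*(a) (No memory.) Fix $k\ge3$ and a unit vector $u$, and let $g(y)=u\cos(2\pi\sum_{i\le k}\Phi(y_i))$. Let $\mathbb P$ be the law of the stationary chain (1), with standard Gaussian noise and $\beta$ uniform among orthonormal frames orthogonal to $u$. Let $\mathbb Q$ be the i.i.d. law with the same marginal. Then $\mathrm{Adv}_D\to0$ if $Dn^{2/k}/d\to0$.*

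*(b) (Unknown covariance.) Identify $\mathbb R^2$ with $\mathbb C$ and put $h_0(z)=z^3/(1+|z|^3)$. Let $\mathbb P$ be the law of the stationary chain*
$$X_t=\sigma\beta h_0(\beta^\top X_{t-1}/\sigma)+\epsilon_t,\qquad\epsilon_t\sim N\left(0,I_d-(1-\sigma^2)\beta\beta^\top\right),$$
*with $\beta$ a uniform orthonormal $2$-frame. Let $\mathbb Q$ be standard Gaussian white noise. There is $\sigma^2\in[2/3,1]$ such that $\mathrm{Adv}_D\to0$ for every fixed $D$ if $n=o(d^2)$. For each $\beta$, the whitened chain satisfies Assumptions 1–3.*

In both examples an accurate estimate of the drift would distinguish $\mathbb P$ from $\mathbb Q$, by predicting later observations. The link in (a) is covered by Theorem 3.3 for every fixed $\rho\ne0$, however small. For it, persistence replaces the low-degree barrier $d^{k/2}$ by a sample size of order $d$.

## 5. Future directions

Our proof gives no usable value for the constant in Theorem 3.3. Its dependence on the accuracy, and its growth as $\rho\to0$, remain open. It would also be useful to allow unbounded links and to replace $\rho$ by an unknown matrix. The central step of Lemma 3.1 uses only that the transition operator of the hidden process is self-adjoint and injective, which suggests starting with symmetric invertible matrices. Finally, we have studied the reduction and the cuts, but not the accuracy of the resampling that follows them.

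## Appendix A. Proofs of the main results

The constants $c,C>0$ and $\theta\in(0,1)$ may change from line to line. They may depend on $k,L,\rho,\lambda$, on the parameters of the algorithm and, under Assumption 3, on $h$. They never depend on $d$ or $n$.

Since $X_0=\sum_{j\ge0}\rho^jR_{-j}$ is a $N(0,(1-\rho^2)^{-1}I_d)$ vector plus a bounded vector, $|Y_0|$ is sub-Gaussian. Also, $Y_0$ is a standard Gaussian vector plus an independent vector with bounded second moment. Using Jensen's inequality for its density $p_Y$, we get
$$\mathbf EX_0X_0^\top\preceq CI_d,\qquad c\exp(-|y|^2)\le p_Y(y)\le1,\tag{A.1}$$
with constants depending only on $k,L,\rho$.

**Lemma A.1.** *Under Assumption 1:*

*(a) The chain has a unique stationary law, and its coefficient of absolute regularity at lag $j$ is at most $C\sqrt d\,\theta^j$.*

*(b) Let $m\ge d$, and replace $\hat U$ by a deterministic $U$. Uniformly in $U$,*
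$$\mathbf E\|\hat S-I_d-\Gamma\|+\mathbf E\|\hat\Lambda-\Lambda_N(U)\|\le C\sqrt{d/m}.$$

*Proof.* (a) A stationary law exists because the chain is Feller and has bounded moments.

Couple two copies of $Y$ maximally at each step. If their distance is $x>0$, the next distance has mean at most $|\rho|x+b$, where $b=2L+2\sqrt k$. If $x\le2b/(1-|\rho|)$, they meet with probability at least some $c>0$. Hence the function $x+(2b/c)\mathbb I\{x>0\}$ contracts in mean by a factor $\theta<1$. Copies started at $y,y'$ have therefore not met by time $j$ with probability at most
$$C\theta^j(1+|y-y'|).\tag{A.2}$$

Extend the coupling to copies of $X$ started at $x,x'$, using the same noise orthogonally to $\beta$. Then $\mathbf E|X_j-X_j'|\le|x-x'|+C$. Once the indices have met, $X-X'$ is multiplied by $\rho$ at each step. The total variation distance between two Gaussians with identity covariance is at most the distance between their means. So the laws at time $2j+1$ differ by at most $C(\theta^j+|\rho|^j)(1+|x-x'|)$. This gives uniqueness, and the mixing bound follows from $\mathbf E|X_0|\le C\sqrt d$.

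(b) Fix unit vectors $v,v'$ and let $D_t=\psi_t(v^\top R_{t+s})(v'^\top R_{t+s'})$. We allow $s=s'$ here, in order to include $\hat S$. Then
$$|D_t|\le(L+|v^\top\epsilon_{t+s}|)(L+|v'^\top\epsilon_{t+s'}|).$$
The conditional mean of $D_t$ given the past up to time $t$ is a bounded function $F(Y_t)$. Along each residue class of $t$ modulo $N$, the variables $D_t-F(Y_t)$ are conditionally sub-exponential martingale differences.

Let $\Pi$ be the transition operator of $Y$ and put $G=\sum_{j\ge0}(\Pi^jF-\mathbf EF(Y_0))$. By (A.2), $|G(y)-G(y')|\le C(1+|y-y'|)$. Moreover,
$$\sum_{t=0}^{m-1}\big(F(Y_t)-\mathbf EF(Y_0)\big)=G(Y_0)-G(Y_m)+\sum_{t=0}^{m-1}\big(G(Y_{t+1})-\Pi G(Y_t)\big).$$
The boundary term is sub-Gaussian, and the martingale increments are bounded by $C(1+|\beta^\top\epsilon_{t+1}|)$. By Bernstein's inequality, the average of the $D_t$ deviates from its mean by more than $x$ with probability at most $C\exp(-cm\min(x,x^2))$.

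A union bound over $1/4$-nets of the sphere, each of size at most $9^d$, gives $\mathbf E\|\hat M-M(U)\|^2\le Cd/m$. The vectors $\hat M_{\psi,s}$ are treated in the same way. The claim follows since $\|M(U)\|\le C$. $\square$

If $m\ge2N$, the data used in steps 1, 2 and 4 and the trajectory from time $n$ onwards are separated by gaps of at least $m/2$. By Lemma A.1(a), their joint law is within $C\sqrt{d/n}$ of the product law in total variation. Our estimators have bounded losses, so we treat these four parts as independent in the upper bounds.

**Proof of Lemma 3.1.** *Case 1.* Let $\gamma$ be the stationary law of $z_t$ and $T$ its transition operator on $L^2(\gamma)$. The Hermite polynomials diagonalize $T$ with eigenvalues $\rho^j$, so $T$ is self-adjoint and injective. Put
$$\ell_{b,b'}(z)=\varphi(b'-\rho b-H(b,z)).$$
For fixed $b,b'$, this function is Lipschitz, at most $1$, and bounded away from $0$. Let $\partial$ denote the derivative in $z$ along $\nu$.

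Put $\chi_t=\xi_t-\rho\xi_{t+1}$ and let $\tau\ge2$. The product $\chi_0\chi_\tau$ involves only products of $\xi$'s at distinct times, so $\mathbf E(\chi_0\chi_\tau\mid\mathcal A)=0$. Given $a_{-1}$ and the whole path of $z$, the density of $(a_0,\dots,a_{\tau+1})$ is a product of factors $\ell$. Hence
$$\mathbf E\Big[\chi_0\chi_\tau\,\ell_{a_{-1},b_0}(z_{-1})\prod_{t=0}^{\tau}\ell_{b_t,b_{t+1}}(z_t)\Big]=0$$
for almost every $(b_0,\dots,b_{\tau+1})$. By dominated convergence this holds for every such path.

Given $(a_{-1},z_{-1})$, the vector $(z_0,\dots,z_{\tau+1})$ has density $\prod_{t=0}^{\tau+1}\varphi(z_t-\rho z_{t-1})$. For $0\le t\le\tau$, the derivative of its logarithm in $z_t$ along $\nu$ is $-\chi_t$. Also, $\chi_\tau$ does not depend on $z_0$. Integrating by parts in $z_0$ and in $z_\tau$ gives
$$\mathbf E\Big[\pi_{b_0}(z_0)\,\partial\ell_{b_0,b_1}(z_0)\prod_{t=1}^{\tau-1}\ell_{b_t,b_{t+1}}(z_t)\;\partial\ell_{b_\tau,b_{\tau+1}}(z_\tau)\Big]=0,\tag{A.3}$$
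where $\pi_b(z_0)=\mathbf E(\ell_{a_{-1},b}(z_{-1})\mid z_0)\in(0,1]$.

Fix $b,b'$ and put $\phi=\partial\ell_{b,b'}$. Choose the path that moves from $b$ to $b'$, stays there for $i$ steps, returns to $b$, stays there for $j$ steps, and moves to $b'$ again. Then (A.3) becomes
$$\big\langle\pi_b\phi,\;T(\ell_{b',b'}T)^i\,\ell_{b',b}\,T(\ell_{b,b}T)^j\phi\big\rangle_{L^2(\gamma)}=0\qquad(i,j\ge0),\tag{A.4}$$
where functions act by multiplication.

Let $\ell$ be either $\ell_{b,b}$ or $\ell_{b',b'}$, and put $K=\ell^{1/2}T\ell^{1/2}$. This is an injective self-adjoint contraction, and
$$T(\ell T)^j=\ell^{-1/2}K^{j+1}\ell^{-1/2}.$$
The operators $I-(I-K^2)^l$ are polynomials in $K$ without constant term. By the spectral theorem they converge strongly to $I$ as $l\to\infty$. Thus multiplication by $1/\ell$ is a strong limit of linear combinations of the $T(\ell T)^j$.

Using this in (A.4), first for $j$ and then for $i$, we obtain
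$$\int\frac{\pi_b\,\ell_{b',b}}{\ell_{b,b}\,\ell_{b',b'}}\;\phi^2\,d\gamma=0 .$$
The weight is positive, so $\phi=0$ almost everywhere. Hence $\ell_{b,b'}$ is constant along $\nu$ for all $b,b'$. A Gaussian density determines its mean, so the same holds for $H(b,\cdot)$.

*Case 2.* Now $z_0=\zeta_0$ is independent of $a_0$, which has a positive density. The hypothesis gives $\mathbf E(\xi_0a_1\mid a_0)=0$. By continuity and the surjectivity of $A$,
$$\mathbf E\,\xi_0\,g_0(y+B\zeta_0)=0\qquad\text{for all } y\in\mathbb R^k.$$
Convolve in $y$ with $\varphi$ and integrate by parts in $\zeta_0$. It follows that the convolution of $g_0$ with $N(0,I_k+BB^\top)$ is constant along $B\nu$. Gaussian convolution commutes with translations and is injective on bounded continuous functions. So $g_0$ is constant along $B\nu$. $\square$

**Proof of Proposition 3.2.** Suppose there are counterexamples $(g_N,\beta_N,U_N,Q_N)$ for infinitely many $N$. Choose coordinates in which $u_1,\dots,u_N$ are the first basis vectors, and regard $\mathbb R^d$ as a subspace of the sequence space $\ell^2$. Extend $Q_N$ by zero.

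*Step 1: compactness.* Suppose that, for some $|y|\le D$, the part of $g_N(y)$ beyond coordinate $j\le N$ has norm at least $x>0$. Let $v$ be the direction of that part. Then $v^\top g_N\ge x/2$ on the ball of radius $x/(2L)$ around $y$. By (A.1), $v^\top\Gamma v\ge c(x,D)>0$. By (3), this is impossible when $j>(L^2+1)/c(x,D)$.

The tails of the $g_N$ are therefore uniformly small on balls. By the Arzelà–Ascoli theorem, along a subsequence, $g_N\to g$ in $\ell^2$ norm, locally uniformly. We may also assume that the columns of $\beta_N$ converge weakly to those of some $\beta$, and that $\beta_N^\top Q_N\beta_N\to\Sigma$. Then $\beta_N^\top g_N\to\beta^\top g$ locally uniformly. The columns of $\beta$ need not be orthonormal.

*Step 2: the limiting chain.* Along any further subsequence, let $v_N$ be unit vectors in the range of $Q_N$ with $v_N\to v$ weakly and $\beta_N^\top v_N\to w$. We claim that $v=0$ and that $g$ is constant along $w$.

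The Gram matrix of the columns of $(\beta_N-\beta,\,v_N-v)$ converges to a nonnegative matrix. Factoring it gives a $k\times(k+1)$ matrix $B$ and a vector $\nu\in\mathbb R^{k+1}$ with
$$BB^\top=I_k-\beta^\top\beta,\qquad B\nu=w-\beta^\top v,\qquad|\nu|^2=1-|v|^2 .$$
The coordinates of $\epsilon_t$, together with $\beta_N^\top\epsilon_t$ and $v_N^\top\epsilon_t$, converge in law to those of $\eta_t$, together with $\beta^\top\eta_t+B\zeta_t$ and $v^\top\eta_t+\nu^\top\zeta_t$. Here $\eta_t$ is a sequence of independent standard normal variables, and $\zeta_t$ is an independent standard Gaussian vector. Pairings with elements of $\ell^2$ are series converging in $L^2$.

The index processes are tight. A joint subsequential limit is stationary and satisfies
$$R_t=g(Y_{t-1})+\eta_t,\qquad Y_t=\rho Y_{t-1}+\beta^\top R_t+B\zeta_t,$$
with noise independent of the past. In this limit $v_N^\top R_t$ becomes $\xi_t=v^\top R_t+\nu^\top\zeta_t$.

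By hypothesis, $|M(U_N)^\top v_N|^2\le1/N$ for every $M$. The variables $v_N^\top R_t$ are uniformly sub-Gaussian, so we may pass to the limit in these moments. We get $\mathbf E\psi\xi_s=\mathbf E\psi\xi_s\xi_{s'}=0$ for distinct $s,s'\ge1$. Here $\psi$ is any sine or cosine, with dyadic frequencies, of finitely many coordinates of $R_1,R_2,\dots$

Let $\mathcal R=\sigma(R_t,\,t\in\mathbb Z)$. Uniqueness of Fourier transforms, stationarity and martingale convergence give
$$\mathbf E(\xi_s\mid\mathcal R)=\mathbf E(\xi_s\xi_{s'}\mid\mathcal R)=0\qquad(s\ne s').\tag{A.5}$$
Since $\zeta_0$ is independent of $R_0$,
$$0=\mathbf E\,\xi_0\,v^\top R_0=\mathbf E(v^\top R_0)^2\ge|v|^2 .\tag{A.6}$$
Thus $v=0$, $|\nu|=1$, $B\nu=w$ and $\xi_t=\nu^\top\zeta_t$.

Fix $i$. Let $E$ be the finite-dimensional space spanned by $u_i$ and the columns of $\beta$, with projector $P_E$. Put
$$a_t=\sum_{j\ge0}\rho^jP_ER_{t-j},\qquad z_t=\sum_{j\ge0}\rho^j\zeta_{t-j}.$$
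Then $Y_t=\beta^\top a_t+Bz_t$, and $(a_t,z_t)$ is as in Lemma 3.1, with $H(a,z)=P_Eg(\beta^\top a+Bz)$ and $\mathcal A\subset\mathcal R$. If $\rho=0$, the inequality in Assumption 2 passes to the limit, so $\beta^\top$ maps $E$ onto $\mathbb R^k$.

By (A.5) and Lemma 3.1, $H(a,\cdot)$ is constant along $\nu$. The map $(a,z)\mapsto\beta^\top a+Bz$ is onto, because $\beta^\top\beta+BB^\top=I_k$. So the $i$th coordinate of $g$ is constant along $w$. As $i$ is arbitrary, the claim follows.

*Step 3: conclusion.* By Step 2, unit vectors in the ranges of the $Q_N$ converge weakly to zero. Hence $Q_Nx\to0$ for each $x\in\ell^2$, uniformly on compact sets. It follows that $\mathbf E|Q_Ng_N(Y_0)|^2\to0$.

If $\Sigma y\neq0$, apply Step 2 to $v_N=Q_N\beta_Ny/|Q_N\beta_Ny|$. Then $w$ is a nonzero multiple of $\Sigma y$. So $g$ is invariant under translations in the range of $\Sigma$.

Put $D_N=\beta_N^\top Q_NX_0$. By (A.1), $\mathbf ED_ND_N^\top\preceq C\beta_N^\top Q_N\beta_N$. Thus $D_N$ is tight and its limit laws are carried by the range of $\Sigma$. Therefore
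$$f(X_0)-f(PX_0)=g_N(Y_0)-g_N(Y_0-D_N)\to0$$
in probability, and in $L^2$ by boundedness. Together with the first paragraph of this step, this gives $\|f-Pf(P\,\cdot)\|_\mu\to0$, a contradiction. $\square$

**Proof of Theorem 3.3.** Choose $N$ from Proposition 3.2 for the accuracy $\delta/100$, and let $p=N$.

The conditional second moment of $R_t$ given the past is at most $(1+L^2)I_d$. For $s\ne s'$ and any matrix $A$ of Frobenius norm one, it follows that $\mathbf E(R_s^\top AR_{s'})^2\le(1+L^2)^2$. By duality, each matrix $M(U)$ has Frobenius norm at most $1+L^2$. The same bound holds for the vectors. Hence $\operatorname{tr}\Lambda_N(U)\le\tau_N$, with $\tau_N$ independent of $d$. Take $q\ge\max(p,2N\tau_N)$.

Suppose $d>q$. By Lemma A.1 and Markov's inequality, outside an event of probability $C\sqrt{d/n}$,
$$\|\hat S-I_d-\Gamma\|\le\frac1{2N},\qquad\|\hat\Lambda-\Lambda_N(\hat U)\|\le\frac1{4N}.$$
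The $(j+1)$th eigenvalue of $\Gamma$ is at most $L^2/j$, so Weyl's inequality shows that $\hat U$ is admissible. In the same way, $Q=I_d-\hat P$ satisfies
$$\|Q\Lambda_N(\hat U)Q\|\le\frac{\tau_N}q+\frac1{2N}\le\frac1N .$$
Thus $f_0=\hat Pf(\hat P\,\cdot)$ satisfies $\|f-f_0\|_\mu^2\le\delta/100$. If $d\le q$, then $f_0=f$. Since the loss never exceeds $4L^2$, the first assertion follows for $n/d$ large enough.

Now condition on $\hat V$. On the cube $K$, let $\bar f$ equal $\bar f_K=\mathbf E(\hat Pf(X)\mid\hat V^\top X\in K)$, where $X\sim\mu$. Put $\bar f=0$ outside the cubes. The function $f_0$ is an $L$-Lipschitz function of $\hat V^\top x$, and conditional expectation contracts $L^2$. With (A.1) and Chebyshev's inequality for the region outside the cubes, this gives
$$\|\bar f-f\|_\mu\le2\|f-f_0\|_\mu+C(k,L,\rho)\sqrt q/J .$$
Choose $J$ so that the last term is at most $\sqrt\delta/10$.

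Let $p_K$ be the probability of $K$ and $\hat p_K$ its frequency over $I_3$. The value $\hat f_K$ of $\hat f$ on $K$ satisfies
$$p_K|\hat f_K-\bar f_K|\le2L|\hat p_K-p_K|+\Big|\frac1m\sum_{t\in I_3}\mathbb I\{\hat V^\top X_t\in K\}\big(\hat PR_{t+1}-\bar f_K\big)\Big| .$$
The contribution of $\hat P\epsilon_{t+1}$ is a martingale average with second moment at most $q/m$. The other terms are averages of bounded centred functions of $X_t$. By Lemma A.1(a), their second moments are at most $C(1+\log d)/m$.

The number of cubes is bounded, so
$$\mathbf E\|\hat f-\bar f\|_\mu^2\le2L\,\mathbf E\sum_Kp_K|\hat f_K-\bar f_K|\le C\sqrt{d/n}.$$
Altogether $\mathbf E\|\hat f-f\|_\mu^2\le\delta/2+C\sqrt{d/n}$, which proves the second assertion. $\square$

**Proof of Theorem 3.4.** (a) Let $\mathcal U$ be the span of the values of $f$, and let $U$ be an orthonormal basis of it. The vectors $(I_d-WW^\top)R_t$ are i.i.d., centred, and independent of the process $W^\top R$. Since the algorithm uses only $s\neq s'$,
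$$\Lambda_N(U)=W\Lambda_N^0(W^\top U)W^\top,$$
where $\Lambda^0_N$ refers to the $r$-dimensional chain with drift $h$.

We show that, for large $N$, $\Lambda_N^0$ is positive definite uniformly over the bases. We may take $d=r$ and $W=I_r$. The sets of pairs $(U,v)$ with $|v|=1$ and $v^\top\Lambda_N^0(U)v=0$ are compact and decrease with $N$. If none is empty, they have a common point $(U,v)$.

For this point, (A.5) holds with $\xi_t=v^\top R_t$ and $\mathcal R=\sigma(U^\top R_t,\,t\in\mathbb Z)$. The argument of (A.6), applied to the projection of $v$ on $\mathcal U$, gives $v\perp\mathcal U$. Apply Lemma 3.1 to the projections of the chain on $\mathcal U$ and $\mathcal U^\perp$. For $\rho=0$, the required surjectivity follows from Assumption 2. We find that $h$ is constant along $v$, contrary to Assumption 3.

So, for $N\ge N_0$, $\Lambda_N(U)$ has the same range as $W$, and its nonzero eigenvalues are at least $c$. Likewise $\Gamma$ has range $\mathcal U$, and its nonzero eigenvalues depend only on $h$ and $\rho$.

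We use the Davis–Kahan theorem in the form of [17, Theorem 2]. If a symmetric matrix has a gap $G$ after its $j$th eigenvalue, a symmetric perturbation of norm $x$ moves its $j$ leading eigenvectors by at most $2^{3/2}\sqrt j\,x/G$ in Frobenius norm, up to an orthogonal change of basis. Hence there is a basis $U$ of $\mathcal U$, determined by the data of step 1, with
$$\|\hat U-U\|\le C\|\hat S-I_d-\Gamma\|.$$
The functions $\psi$ are Lipschitz, so the Cauchy–Schwarz inequality gives $\|\Lambda_N(\hat U)-\Lambda_N(U)\|\le C\|\hat U-U\|$. By Lemma A.1, $\mathbf E\|\hat\Lambda-\Lambda_N(U)\|\le C\sqrt{d/n}$. A second application of the Davis–Kahan theorem proves (a).

(b) Fix $W$, with first column $w_1$. For large $d$, choose at least $\exp(cd)$ unit vectors $v_i$, orthogonal to $W$, at mutual distances at least $1/2$. For $0<x\le1/2$, obtain $W_i$ by replacing $w_1$ with $\sqrt{1-x^2}\,w_1+xv_i$. Applying the projectors to $w_1$ shows that $\|W_iW_i^\top-W_jW_j^\top\|\ge x/4$ for $i\neq j$.

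By (A.1), the corresponding drifts differ by at most $Cx$ in $L^2$ under either stationary law. Each transition therefore contributes at most $Cx^2$ to the Kullback–Leibler divergence. With respect to $N(0,(1-\rho^2)^{-1}I_d)$, the stationary density has the form $\varpi(W_i^\top\cdot)$. The argument of (A.1) gives $|\log\varpi(z)|\le C(1+|z|^2)$, so the initial laws contribute at most $C$.

The total divergence is at most $C(1+nx^2)$. Fano's inequality proves (b) when $x$ is a small multiple of $\min(1,\sqrt{d/n})$. $\square$

**Proof of Corollary 3.5.** Condition on the training data. The map $x\mapsto1\wedge\exp x$ is $1$-Lipschitz. By (2), the probability of a wrong decision is at most
$$L\,\mathbf E|(\hat P-P)X_{t+1}|+\mathbf E\big|X_{t+1}^\top(\hat f-f)(X_t)\big|+L\|\hat f-f\|_\mu .$$
The matrix $\hat P-P$ has rank at most $2r$, so the first term is at most $C\|\hat P-P\|$ by (A.1). Conditioning on $X_t$ bounds the second by $(L+1)\|\hat f-f\|_\mu$. These constants do not involve the parameters of the algorithm. Theorems 3.3 and 3.4 complete the proof. $\square$

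**Proof of Theorem 4.1.** In (a), let $S=(u^\top X_t)_{t\le n}$, and let $x$ collect all the coordinates orthogonal to $u$. In (b), let $S$ be trivial and let $x$ be the whole trajectory. In both cases $S$ has the same law under $\mathbb P$ and $\mathbb Q$, and under $\mathbb Q$ the vector $x$ is standard Gaussian and independent of $S$.

Under $\mathbb P$, put $Y=(Y_0,\dots,Y_n)$. The pair $(Y,S)$ is independent of $\beta$. Given $\beta$, the rest of $x$ is standard Gaussian and independent of $(Y,S)$.

Let $\mathbf H_j$ be the normalized Hermite tensor of order $j$, and put $T_j=\mathbf E_{\mathbb P}(\mathbf H_j(Y)\mid S)$. Then
$$\mathbf E_{\mathbb P}(\mathbf H_j(x)\mid S,\beta)=(I_{n+1}\otimes\beta)^{\otimes j}T_j .$$
Expand $F$ in Hermite polynomials of $x$ and apply the Cauchy–Schwarz inequality. With $\beta'$ an independent copy of $\beta$, we get
$$\mathrm{Adv}_D^2\le\sum_{j=1}^D\mathbf E\|\beta^\top\beta'\|^j\;\mathbf E|T_j|^2\le\sum_{j=1}^D(Cj/d)^{j/2}\,\mathbf E|T_j|^2 .\tag{A.7}$$
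The last step holds because the entries of $\sqrt d\,\beta^\top\beta'$ are uniformly sub-Gaussian.

(a) The pairs $(Y_t,u^\top X_{t+1})$ are i.i.d. Each $\Phi(Y_{t,i})$ is uniform on $[0,1]$, so any $k-1$ coordinates of $Y_t$ are jointly independent of $u^\top X_{t+1}$. A normalized Hermite product therefore has conditional mean zero unless, at each time, it involves either no coordinate or all $k$ of them.

In degree $j$, such a product involves at most $j/k$ times, so there are at most $2^j(n+2)^{j/k}$ of them. Each contributes at most $1$ to $\mathbf E|T_j|^2$. The sum in (A.7) is then at most $\sum_{j\ge1}(CDn^{2/k}/d)^{j/2}$, which tends to zero.

(b) Let $Z_t=h_0(Z_{t-1})+\eta_t$ be the stationary chain in $\mathbb R^2$ with standard Gaussian noise. We have $h_0(e^{i\vartheta}z)=e^{3i\vartheta}h_0(z)$. The transition thus preserves rotation invariance of laws, and by (A.2) the stationary law is rotation invariant. In particular, $\operatorname{Cov}(h_0(Z_0))$ is a positive multiple of $I_2$. The whitened chain has drift $\beta h_0(\beta^\top\cdot)$ and so satisfies Assumptions 1–3.

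Choose $\sigma^{-2}=\mathbf E|Z_0|^2/2\in[1,3/2]$, so that $Y_t=\sigma Z_t$ has covariance $I_2$. The law of $(Z_t)_{t\ge0}$ is invariant under $Z_t\mapsto e^{i3^t\vartheta}Z_t$. Hence $\mathbf EZ_sZ_t=\mathbf EZ_s\bar Z_t=0$ for $s\ne t$. Taking $\vartheta=\pi$ shows that all odd cumulants vanish. The cumulants of $Y$ up to order three are therefore those of standard Gaussian white noise.

By the generating function $\mathbf E\exp(\langle s,Y\rangle-|s|^2/2)$, the tensor $T_j$ is a fixed linear combination of symmetrized products of at most $j/4$ cumulant tensors, each of order at least four. The chain $Y$ is geometrically mixing by (A.2) and has all moments. A joint cumulant of fixed order thus decays geometrically in the largest gap between its times, and each cumulant tensor has squared norm $O(n)$. Hence $|T_j|^2\le C_jn^{j/4}$. For fixed $D$ and $n=o(d^2)$, the sum in (A.7) tends to zero. $\square$
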